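# Pearson Correlation Matching with Free Standard Deviations: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Procrustes correction gives a synthetic dataset the Pearson correlation matrix of the original data, once the standard deviations of the output are prescribed. If they are left free, a closest dataset need not exist. We ask how accurate the synthetic correlations must be for the prescription to become unnecessary. Let $\delta$ be their relative error, $m$ the number of features, $R$ the ratio of the largest to the smallest standard deviation, and $\ell=\log\min\{m,\log(emR)\}$. We show that the threshold is $\delta=\pi^2/(\ell+\mathcal O(1))$. Below it, the closest dataset exists, is unique, and is found by a geometrically convergent iteration. Above it, the closest dataset can fail to exist, and computing the optimal distance is NP-hard, even for standardized data. The threshold comes from a sharp bound on how far the correction can turn a single feature.

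## 1 Introduction

Synthetic data are often expected to reproduce the correlations of the data they replace. Ounissi, Jävergård, Zeghina and Muntean [1] enforce this after generation. Among datasets with the original Pearson correlation matrix and with prescribed means and standard deviations, they find the one closest to the synthetic data by solving an Orthogonal Procrustes problem.

Their paper contains two cautions. First, if the standard deviations are not prescribed, the minimum may not be attained. The example given has two features whose correlation must change from $-\sqrt3/2$ to $\sqrt3/2$ [1, Remark 2]. Second, a feature of small scale can be altered much more than the others [1, Section 5.2].

A reasonable generator makes a far smaller error than the one in that example. This raises a question: if the correlations are already nearly right, can the standard deviations be left free, and how nearly right must they be? We answer it by showing that the two cautions have a common cause.

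We first prove that the correction turns each feature through an angle of at most $\frac{\delta}{2\pi}(\ell+8)$. The effect of unequal scales is therefore only doubly logarithmic. We then show that the free problem has a unique solution as long as this bound stays slightly below a right angle, namely for $\delta\le\pi^2/(\ell+16)$. Both results are sharp up to an additive constant in $\ell$, for all $m$ and $R$ with $\ell$ large. The worst-case threshold is thus asymptotic to $\pi^2/\log m$ for arbitrary units, and to $\pi^2/\log\log m$ for standardized data. In both cases it also separates polynomial time from NP-hardness.

Procrustes problems with an unknown diagonal scaling are known as anisotropic, and the alternating iteration we use is classical [2, 3]. We know of no earlier sharp condition for its global optimality. The bounds in [1, 4, 5] control the total size of a Procrustes correction. Fulton et al. [6] study the best achievable fidelity of individual features when the target is the identity matrix.

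The closest technical work is in matrix perturbation theory. Li [7] bounds multiplicative perturbations of the polar factor in the Frobenius norm, which gives angles of order $\delta\sqrt m$ here. The $\log m$ branch of our angle bound is an integrated form of a phenomenon found by Kahan [8] for matrices with real spectrum and by Mathias [9] for the matrix square root. Its constant is that of triangular truncation [10], and our examples start from the discrete Hilbert transform, the standard extremal matrix there. A related double logarithm occurs for the operator absolute value [11]. Our contributions are the bound in terms of a feature's share of the variance, its attainment by correlation matrices, and the threshold for existence and computation.

## 2 Background

Let $O,S\in\mathbb R^{p\times m}$, with $m<p$, be the original and synthetic data. A bar denotes centering of the columns, and $\operatorname{Std}(f)=\|\bar f\|/\sqrt p$. As in [1], $\bar O$ and $\bar S$ have full rank. Set
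$$A=\operatorname{Corr}(S),\qquad B=\operatorname{Corr}(O),\qquad \sigma_i=\operatorname{Std}(S_i),$$
$$R=\frac{\max_i\sigma_i}{\min_i\sigma_i},\qquad \ell=\log\min\{m,\log(emR)\}.$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The positive semidefinite order is $\preceq$, and $a_+=\max\{a,0\}$. The letter $C$ and the symbol $\mathcal O$ involve only absolute constants.

The relative correlation error is
$$\delta=\log\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)} .$$
It is at most $\|A-B\|_2\,\bigl(\lambda_{\min}(A)^{-1}+\lambda_{\min}(B)^{-1}\bigr)$. The **free problem** is
$$\mathrm{OPT}=\inf\Bigl\{\tfrac1p\|Y-S\|^2:\ Y\in\mathbb R^{p\times m},\ \operatorname{Corr}(Y)=B\Bigr\}.\tag{1}$$

We use the classical Procrustes solution in the following form.

**Proposition 1 (Orthogonal Procrustes problem).** *Let $J$ be invertible and $P\succ0$. Set $K=(PJ^TJP)^{1/2}$ and $Q_P=K(JP)^{-1}$. Then $Q_P$ is orthogonal, and every $T$ with $\|T\|_2\le1$ satisfies*
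$$\operatorname{tr}(Q_PJP)-\operatorname{tr}(TJP)\ge\tfrac12\lambda_{\min}(K)\,\|T-Q_P\|^2.\tag{2}$$

Indeed, for $U=TQ_P^T$, expanding the square gives $\|(I-U)K^{1/2}\|^2\le2\operatorname{tr}((I-U)K)$.

The matrix $Q_P$ is the only orthogonal $Q$ for which $QJP$ is symmetric positive definite. It does not change when $J$ or $P$ is multiplied by a positive number. If the singular values of $J$ lie in $[a,b]$, operator monotonicity of the square root gives
$$aP\preceq K\preceq bP.\tag{3}$$

A **configuration** consists of unit vectors $x_1,\dots,x_m$ spanning $\mathbb R^d$, an invertible matrix $J$ with $\|Jx_i\|=1$ for all $i$, and variances $\sigma_i^2>0$. Its matrices $A$ and $B$ are the Gram matrices of $(x_i)$ and $(Jx_i)$. Its error $\delta$ is the logarithm of the condition number of $J^TJ$.

A pair of datasets gives a configuration with $d=m$. We identify $\operatorname{Col}(\bar S)$ isometrically with $\mathbb R^m$ so that $x_i=\bar S_i/\|\bar S_i\|$ is the $i$th column of $A^{1/2}$, and take $J=B^{1/2}A^{-1/2}$. Conversely, any two positive definite correlation matrices, with any variances, arise from datasets with $m+1$ rows. We allow $d<m$ only as an intermediate step in constructing examples.

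For $r\in[0,\infty)^m$ and $\|T\|_2\le1$, define
$$\Phi(r,T)=\sum_i\sigma_i^2\bigl(1+r_i^2-2r_i\langle x_i,TJx_i\rangle\bigr),\qquad \Phi(r)=\min_T\Phi(r,T).$$
The minimum is always attained at an orthogonal matrix. Put $P(r)=\sum_i\sigma_i^2r_i\,x_ix_i^T$. When $P(r)\succ0$, the unique minimizer is $Q_{P(r)}$, and we write
$$c_i(r)=\cos\theta_i(r)=\langle x_i,Q_{P(r)}Jx_i\rangle,\qquad \theta_i(r)\in[0,\pi].$$

To connect this with (1), let $Y$ have correlation matrix $B$ and standard deviations $r_i\sigma_i>0$. Its optimal means are those of $S$. Its normalized centered columns are $VJx_i$ for an isometry $V$. Then $\frac1p\|Y-S\|^2=\Phi(r,T)$, where $T$ is $V$ followed by the projection onto $\operatorname{Col}(\bar S)$. Since $T=Q_{P(r)}$ forces $V=T$, there is a unique closest such dataset, which we call $S(r)$.

The output of [1, Algorithm 1] is $\hat S=S(\mathbf 1)$. The number $c_i(\mathbf 1)$ is the correlation between $S_i$ and $\hat S_i$, and $\|\hat S_i-S_i\|=2\sin(\theta_i(\mathbf 1)/2)\,\|\bar S_i\|$.

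We record three facts. First,
$$\Phi(r)=\sum_i\sigma_i^2(1+r_i^2)-2F\bigl((\sigma_i^2r_i)_i\bigr),\qquad F(w)=\|B^{1/2}\operatorname{diag}(w)A^{1/2}\|_*.\tag{4}$$
The function $F$ is convex on $\mathbb R^m$. If $P(r)\succ0$, it is differentiable at $(\sigma_i^2r_i)_i$ with gradient $c(r)$, because the optimal $T$ is unique.

Second, for fixed $T$,
$$\min_{r\ge0}\Phi(r,T)=\sum_i\sigma_i^2\bigl(1-\langle x_i,TJx_i\rangle_+^2\bigr),\tag{5}$$
and the minimum is attained only at $r_i=\langle x_i,TJx_i\rangle_+$. Hence $\mathrm{OPT}=\min_{r\ge0}\Phi(r)$, and all minimizers lie in $[0,1]^m$. Solutions of (1) correspond exactly to minimizers with no zero entry. For a general configuration, we define $\mathrm{OPT}$ as this minimum.

Third, completing the square in $\Phi(r,Q_{P(r)})$ gives
$$\Phi(r)\ge\mathrm{OPT}+\sum_i\sigma_i^2\bigl(r_i-c_i(r)_+\bigr)^2\qquad\text{if }P(r)\succ0.\tag{6}$$

## 3 Methodology

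We begin with two lemmas. The first controls the motion of a feature when the target correlation changes, and the second controls it when the scales change. Both use a standard estimate: for $K\succ0$,
$$GK+KG=K^{1/2}\Gamma K^{1/2}\quad\Longrightarrow\quad\|G\|_2\le\tfrac12\|\Gamma\|_2.\tag{7}$$
This follows from $G=\int_0^\infty e^{-tK}K^{1/2}\Gamma K^{1/2}e^{-tK}dt$, the identity $\int_0^\infty Ke^{-2tK}dt=I/2$, and the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $K,Z\in\mathbb R^{d\times d}$, with $K\succ0$ and $ZK$ symmetric, and set $E=Z+Z^T$. For a unit vector $u$, let $\tau=\log(\|K\|_2\,u^TK^{-1}u)\ge0$. Then*
$$\|Zu\|\le\frac{\|E\|_2}{\pi}\,\min\{\log(1+\tau)+5,\ \log d+7\}.$$

*Proof.* We may assume $\|E\|_2\le1$ and $\|K\|_2=1$. In an eigenbasis of $K$, with eigenvalues $k_a$, the symmetry of $ZK$ gives
$$Z_{ab}=\frac{k_a}{k_a+k_b}E_{ab}.\tag{8}$$
Thus $G=K^{-1/2}ZK^{1/2}$ is symmetric and satisfies (7) with $\Gamma=E$. Let $\Pi$ be the spectral projection of $K$ for the interval $[e^{-\tau},1]$. Then
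$$\|(I-\Pi)Zu\|\le e^{-\tau/2}\,\|G\|_2\,\|K^{-1/2}u\|\le\tfrac12 .$$

Put $E_t=K^{\mathrm it}EK^{-\mathrm it}$. The classical integral $\int_0^\infty\frac{\sin(at)}{\sinh(\pi t)}dt=\frac12\tanh\frac a2$ turns (8) into
$$Z=\frac E2+\int_0^\infty\frac{E_t-E_{-t}}{2\mathrm i\sinh(\pi t)}\,dt.$$
For $0<k\le1$ we have $|\log k|\le\tau+e^{-\tau/2}k^{-1/2}$, so $\|(\log K)u\|\le\tau+1$. Also $\|\Pi\log K\|_2\le\tau$. Therefore
$$\|\Pi(E_t-E)u\|\le\|\Pi(K^{\mathrm it}-I)\|_2+\|(K^{-\mathrm it}-I)u\|\le|t|(2\tau+1).$$
Together with $\|E_t\|_2\le1$, this yields
$$\|Zu\|\le1+\int_0^\infty\frac{\min\{1,t(2\tau+1)\}}{\sinh(\pi t)}dt\le1+\frac1\pi+\frac1\pi\log\coth\frac{\pi}{4\tau+2}.$$
Since $\coth x\le1+1/x$, the hyperbolic cotangent is at most $2(1+\tau)$. The first bound follows from $\pi+1+\log2<5$.

For the second bound, note that $Z$ is similar to $G$, so it has real eigenvalues. It is therefore upper triangular in some orthonormal basis. In that basis, $Z_{ab}$ equals $E_{ab}$, $E_{aa}/2$ or $0$ according as $a<b$, $a=b$ or $a>b$. Define $Z'$ by (8) in the same basis, with $k_a=e^{-2a}$. Summing over the diagonals gives
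$$\|Z-Z'\|_2\le2\sum_{j\ge1}e^{-2j}<\frac1\pi.$$
The first bound applies to $Z'$ with $\tau\le2(d-1)$, and the second bound follows. ∎

**Lemma 2.** *Let $J^TJ$ have condition number $e^\delta$, and let $P,P'\succ0$ satisfy $e^{-h}P\preceq P'\preceq e^hP$. Then $\|Q_P-Q_{P'}\|_2\le h\sinh(\delta/4)$. The same bound holds for the angle between $Q_Py$ and $Q_{P'}y$, for every $y\neq0$.*

*Proof.* Rescale $J$ so that its singular values lie in $[e^{-\delta/4},e^{\delta/4}]$. The path
$$P_t=P^{1/2}(P^{-1/2}P'P^{-1/2})^tP^{1/2},\qquad0\le t\le1,$$
satisfies $-hP_t\preceq\dot P_t\preceq hP_t$. We drop the index $t$, and write $K=QJP$ and $\Omega=\dot QQ^T$. The matrix $\Omega$ is skew-symmetric, while $\dot K=\Omega K+KP^{-1}\dot P$ is symmetric. Hence
$$\Omega K+K\Omega=\dot PP^{-1}K-KP^{-1}\dot P.$$

Set $D=K^{-1/2}PK^{-1/2}$, so that $\|\log D\|_2\le\delta/4$ by (3). Write $\dot P=K^{1/2}D^{1/2}ND^{1/2}K^{1/2}$, where $\|N\|_2\le h$. The right-hand side above is then $K^{1/2}\Gamma K^{1/2}$, with
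$$\Gamma=D^{1/2}ND^{-1/2}-D^{-1/2}ND^{1/2}=2\sinh(\mathcal L)N.$$
Here $\mathcal L$ is the commutator with $\frac12\log D$, an operator of norm at most $\delta/4$ for the spectral norm. By (7), $\|\Omega\|_2\le h\sinh(\delta/4)$. Integrating over $t$ proves both claims. ∎

We can now bound the change in each feature by its share of the total weight.

**Theorem 1.** *Let $r\in(0,\infty)^m$ and $s_i=\sigma_i^2r_i/\sum_j\sigma_j^2r_j$. Then*
$$\theta_i(r)\le\frac{\delta}{2\pi}\Bigl(\log\min\Bigl\{m,\ \log\frac e{s_i}\Bigr\}+7\Bigr).$$
*In particular, the correction $\hat S$ satisfies $\theta_i(\mathbf 1)\le\frac\delta{2\pi}(\ell+8)$ for every $i$.*

*Proof.* The bound exceeds $\pi$ if $\delta\ge3$, so let $\delta<3$. Rescaling $J$ does not affect angles, so we may assume that $H=\log(J^TJ)$ has $\|H\|_2\le\delta/2$. With $P=P(r)$, set
$$K_t=(Pe^{tH}P)^{1/2},\qquad L_t=K_tP^{-1},\qquad Z_t=\dot L_tL_t^{-1}=\dot K_tK_t^{-1}.$$
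Then $L_0=I$, $L_1=Q_PJ$, and $Z_tK_t$ is symmetric. Since $L_t^TL_t=e^{tH}$, we have $L_t=U_te^{tH/2}$ with $U_t$ orthogonal. Differentiating $L_t^TL_t=e^{tH}$ gives $Z_t+Z_t^T=U_tHU_t^T$, which has norm at most $\delta/2$.

Let $y_t=L_tx_i$ and $u_t=y_t/\|y_t\|$. From $\sigma_i^2r_i\,x_ix_i^T\preceq P$ and (3),
$$y_t^TK_t^{-1}y_t=x_i^TP^{-1}K_tP^{-1}x_i\le e^{\delta/4}x_i^TP^{-1}x_i\le\frac{e^{\delta/4}}{\sigma_i^2r_i}.$$
Moreover, $\|K_t\|_2\le e^{\delta/4}\sum_j\sigma_j^2r_j$ and $\|y_t\|^2\ge e^{-\delta/2}$. Lemma 1 therefore applies to $u_t$ with $\tau\le\delta+\log(1/s_i)$. As $\delta<3$, this gives $\log(1+\tau)\le\log\log(e/s_i)+2$.

The speed of $u_t$ on the unit sphere is at most $\|Z_tu_t\|$, and integration over $[0,1]$ proves the first claim. For $r=\mathbf 1$ we have $s_i\ge1/(mR^2)$, so $\log(e/s_i)\le2\log(emR)$. ∎

**Remark 1.** The factor $\ell$ is caused by the least-squares criterion. The vectors $(J^TJ)^{1/2}x_i$ also have Gram matrix $B$, and the path $e^{tH/2}x_i$ shows that each is within the angle $\delta/4$ of $x_i$. This alternative correction multiplies the standardized data by $(A^{-1}B)^{1/2}$.

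By (5), the free problem erases a feature exactly when the optimal orthogonal map turns it through at least a right angle. Theorem 1 alone does not exclude this, since its bound deteriorates as a feature shrinks. The next proof rules out very small factors $r_i$ by a separate comparison.

**Theorem 2.** *Suppose that*
$$\delta\le\frac{\pi^2}{\ell+16}.$$
*Then the free problem (1) has a unique solution $S(r^*)$, and $2\pi/(\ell+16)\le r_i^*\le1$ for all $i$. The iteration $r^{(0)}=\mathbf 1$, $r^{(k+1)}=c(r^{(k)})$ satisfies*
$$\|\log r^{(k)}-\log r^*\|_\infty\le4^{-k}\log(3m).$$

*Proof.* Set $\delta_0=\pi^2/(\ell+16)$, $t=(emR)^{-5}$ and $\mathcal B=[t,1]^m$. For $r\in\mathcal B$, the shares satisfy $s_i\ge t/(mR^2)$, so $\log(e/s_i)\le7\log(emR)$. Theorem 1 gives
$$\theta_i(r)\le\frac{\delta_0}{2\pi}(\ell+9)\le\frac\pi2-\delta_0.$$
Consequently,
$$c_i(r)\ge\sin\delta_0\ge\frac{2\pi}{\ell+16}\ge\frac1{3m}\ge2t,\tag{9}$$
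and $c$ maps $\mathcal B$ into itself.

On $[0,\pi/2-\delta_0]$, the function $\log\cos$ is Lipschitz with constant $\cot\delta_0$. For $r,r'\in\mathcal B$, Lemma 2 applies to $P(r)$ and $P(r')$ with $h=\|\log r-\log r'\|_\infty$. Hence
$$\|\log c(r)-\log c(r')\|_\infty\le h\cot\delta_0\,\sinh(\delta_0/4)\le h/4,$$
because $4\sinh(x/4)\le\sinh x\le\tan x$ on $[0,\pi/2)$. Thus $c$ has a unique fixed point $r^*$ in $\mathcal B$. The bounds on $r^*$ and on the iteration follow from (9).

Now let $r\in[0,1]^m$ be any minimizer of $\Phi$, and suppose that $r_i<t$ for some $i$. Set $r'_j=\max\{r_j,t\}$. Keeping the matrix $T$ that is optimal for $r$, we obtain
$$\Phi(r')-\mathrm{OPT}\le3t\sum_j\sigma_j^2\le3tmR^2\sigma_i^2<\frac{\sigma_i^2}{36m^2}.$$
On the other hand, (6) and (9) give
$$\Phi(r')-\mathrm{OPT}\ge\sigma_i^2\bigl(c_i(r')-t\bigr)^2\ge\frac{\sigma_i^2}{36m^2}.$$
This is a contradiction, so $r\in\mathcal B$. Then (6) forces $r=c(r)$, and hence $r=r^*$. ∎

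In terms of the data, the iteration reads as follows.

> **Algorithm 1: Correlation matching with free standard deviations**
>
> 1. Compute $A$, $B$ and $\sigma$, and set $r\leftarrow\mathbf 1$.
> 2. Compute the SVD $A^{1/2}\operatorname{diag}(\sigma_i^2r_i)B^{1/2}=U\Sigma V^T$, and set $Q\leftarrow UV^T$.
> 3. Until the required accuracy is reached, set $r_i\leftarrow(A^{1/2}QB^{1/2})_{ii}$ and repeat step 2.
> 4. Return $\bar S\operatorname{diag}(\sigma_i^{-1})A^{-1/2}QB^{1/2}\operatorname{diag}(\sigma_ir_i)+\mathbf 1\operatorname{Mean}(S)^T$.

## 4 Worst-Case Evaluation

This section shows that Theorems 1 and 2 are sharp. The examples contain uncorrelated features with geometrically increasing variances, which we call **anchors**. The correction hardly moves any anchor, but it turns one linear combination $v$ of them through a large angle. A feature of small variance in the direction $v$ is carried along.

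### 4.1 Construction of the Datasets

Let $\Delta$ be the diagonal $2n\times2n$ matrix in which each of $2,4,\dots,2^n$ appears twice. Let $e_j$ denote the standard basis vectors. Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Lemma 3.** *Let $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, and suppose that $\varphi=\frac{\varepsilon}{2\pi}\log n\le\pi$. There are a matrix $J\in\mathbb R^{2n\times2n}$ and a unit vector $v$ such that:*

1. *$\|Jv\|=1$, and $\|Je_j\|=1$ for all $j$;*
2. *$\|\log(J^TJ)\|_2\le\varepsilon/2+C\varepsilon^2$;*
3. *the angle between $v$ and $Q_PJv$ is $\varphi+\mathcal O(\varepsilon)$ whenever $\frac12\Delta\preceq P\preceq2\Delta$.*

*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, so that $\Delta=\operatorname{diag}(2^a)_{a\le n}$. Define matrices with zero diagonal by
$$E_{ab}=\frac{\mathrm i\,\varepsilon}{2\pi(a-b)},\qquad Z_{ab}=\frac{2^a}{2^a+2^b}E_{ab}\qquad(a\ne b).$$
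Then $Z+Z^*=E$, and Hilbert's inequality $\|(1/(a-b))_{a\ne b}\|_2\le\pi$ gives $\|E\|_2\le\varepsilon/2$. We have
$$\frac d{dt}\|e^{tZ}u\|^2=(e^{tZ}u)^*E\,e^{tZ}u,$$
so the singular values of $e^{tZ}$ lie in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$ for $0\le t\le1$. The matrix $G=\Delta^{-1/2}Z\Delta^{1/2}$ is Hermitian, so $e^Z\Delta=\Delta^{1/2}e^G\Delta^{1/2}$ is Hermitian positive definite.

Suppose that a unit vector $u$ satisfies $\|Zu-\mathrm i\psi u\|=\mathcal O(\varepsilon)$ for a real $\psi$. For $0\le t\le1$,
$$e^{tZ}u-e^{\mathrm it\psi}u=\int_0^te^{(t-s)Z}e^{\mathrm is\psi}(Z-\mathrm i\psi)u\,ds$$
has norm $\mathcal O(\varepsilon)$. Inserting this in the derivative above gives
$$\|e^Zu-e^{\mathrm i\psi}u\|=\mathcal O(\varepsilon),\qquad\|e^Zu\|^2=1+u^*Eu+\mathcal O(\varepsilon^2).\tag{10}$$

Since $\|Ze_a\|\le\|Ee_a\|\le\varepsilon/2$ and $E_{aa}=0$, equation (10) with $\psi=0$ shows that $D=\operatorname{diag}(1/\|e^Ze_a\|)$ satisfies $\|D-I\|_2=\mathcal O(\varepsilon^2)$. Set $J=e^ZD$. This matrix has property 2, and it preserves the lengths of the real basis vectors $e_a$ and $\mathrm ie_a$.

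To find $v$, let $u^\pm_a=n^{-1/2}e^{\pm\mathrm ia/n}$. Using $|e^{\pm\mathrm i(b-a)/n}-1|\le|a-b|/n$, we obtain
$$\frac{(Zu^\pm)_a}{u^\pm_a}=\frac{\mathrm i\varepsilon}{2\pi}\sum_{b\ne a}\frac1{(a-b)(1+2^{b-a})}+\mathcal O(\varepsilon)=\frac{\mathrm i\varepsilon}{2\pi}\log a+\mathcal O(\varepsilon).$$
As $\frac1n\sum_a\log^2(n/a)\le2$, it follows that $\|Zu^\pm-\mathrm i\varphi u^\pm\|=\mathcal O(\varepsilon)$. Furthermore,
$$\pm(u^\pm)^*Eu^\pm=\frac{\varepsilon}{2\pi n}\sum_{a\ne b}\frac{\sin((a-b)/n)}{a-b}\ge\frac{\varepsilon}{16}.$$
By (10), $\|Ju^-\|<1<\|Ju^+\|$. Some convex combination $u$ of $u^+$ and $u^-$ therefore satisfies $\|Ju\|=\|u\|$, and it is found by solving a quadratic equation. Taking real parts shows that $\|u\|\ge\cos1$.

Set $v=u/\|u\|$. Then property 1 holds and $\|Zv-\mathrm i\varphi v\|=\mathcal O(\varepsilon)$. By (10), the real angle between $v$ and $Jv$ is $\varphi+\mathcal O(\varepsilon)$.

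Finally, for $P_0=D^{-1}\Delta$, the matrix $JP_0=e^Z\Delta$ is positive definite, so $Q_{P_0}=I$. Property 3 follows from Lemma 2 with $h=1$. ∎

The next lemma shows that anchors of large variance determine the correction even when all standard deviations are free. Let $\Phi_0$ and $\mathrm{OPT}_0$ refer to the configuration with the map $J$ of Lemma 3, the vectors $e_j$, and the variances $\Delta_{jj}$.

**Lemma 4.** *The function $\Phi_0(r,T)$ has a unique minimizer $(r^*,Q_*)$. The vector $r^*$ is the fixed point of $c$ on $[\frac12,1]^{2n}$, where $c$ is a contraction with ratio $\frac12$ in the maximum norm.*

*Consider any configuration in $\mathbb R^{2n}\oplus\mathbb R^{d'}$, with $d'\ge0$, whose map has the form $J\oplus J'$. Suppose that it consists of the anchors $e_j$, with variances $M\Delta_{jj}$, and of $k\le M/100$ further vectors of variance $1$. If $(r,Q)$ minimizes its function $\Phi$, then $r_j\ge\frac12$ for every anchor, and the upper left block $T$ of $Q$ satisfies*
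$$\|T-Q_*\|_2\le C\sqrt{k/M}.$$

*Proof.* For the anchors alone, $P(r)$ is diagonal. For every $r>0$, inequality (3) gives
$$c_j(r)=K_{jj}/P(r)_{jj}\ge0.9.$$
So $c$ maps $[\frac12,1]^{2n}$ into itself. By Lemma 2, it is Lipschitz there with constant $2\sinh(\delta/4)\le\frac12$. Let $r^*$ be its fixed point, and let $Q_*=Q_{P(r^*)}$.

By (6), we have $r_j\ge0.9-(\Phi_0(r)-\mathrm{OPT}_0)^{1/2}$ for $r>0$. By continuity, this also holds for $r\ge0$. Now suppose that $r\in[0,1]^{2n}$ and
$$\Phi_0(r,T)\le\mathrm{OPT}_0+h,\qquad h\le\tfrac1{100}.$$
Then $r\in[\frac12,1]^{2n}$. Inequality (6) gives $\|r-c(r)\|_\infty\le\sqrt h$, and so $\|r-r^*\|_\infty\le2\sqrt h$. By (2) and (3), $\|T-Q_{P(r)}\|\le C\sqrt h$. With Lemma 2, we conclude that $\|T-Q_*\|_2\le C\sqrt h$. The case $h=0$ proves the first claim.

In the larger configuration, use $r^*$ on the anchors, zero on the other vectors, and the matrix $Q_*\oplus I$. This shows that $\mathrm{OPT}\le M\,\mathrm{OPT}_0+k$. All terms of $\Phi$ are nonnegative, so the anchor part of any minimizer satisfies the displayed hypothesis with $h=k/M$. ∎

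Two operations turn these configurations into datasets with the required scales.

**Splitting.** A vector of integer variance $q$ can be replaced by $q$ copies of variance $1$. This leaves $P(\mathbf 1)$ and $\delta$ unchanged. By (5), it also preserves $\mathrm{OPT}$ and the minimizers, with all copies receiving the same factor $r_i$.

**Regularization.** For $0<\xi<1$, the matrices $A_\xi=(1-\xi)A+\xi I$ and $B_\xi=(1-\xi)B+\xi I$ are positive definite correlation matrices. Let $a\le1\le b$ be the extreme eigenvalues of $J^TJ$. Then $aA_\xi\preceq B_\xi\preceq bA_\xi$, so the error does not increase.

To control the effect on $\Phi$, we use (4) and the standard bound $\|A^{1/2}-A'^{1/2}\|_2\le\|A-A'\|_2^{1/2}$. If both correlation matrices change by at most $h$ in spectral norm, the new function $\Phi'$ satisfies
$$|\Phi'(r)-\Phi(r)|\le4\sqrt{mh}\,\sum_i\sigma_i^2\qquad\text{on }[0,1]^m.\tag{11}$$
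Moreover, if finite convex functions $F_\xi$ converge pointwise to $F$, if $w_\xi\to w$, and if $F$ is differentiable at $w$, then all subgradients of $F_\xi$ at $w_\xi$ converge to $\nabla F(w)$ [12, Theorem 24.5]. Writing $c^\xi$ for the map $c$ of the regularized data, we obtain, as $\xi\to0$,
$$c^\xi(r^\xi)\to c(r)\qquad\text{whenever }0<r^\xi\to r\text{ and }P(r)\succ0.\tag{12}$$

### 4.2 Sharpness of the Threshold

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for all $m$ and $R$ with $\ell\ge2C_0$.*

1. *For every $0<\delta_1\le2\pi^2/\ell$, there are datasets with $m$ features, scale ratio $R$ and $\delta\le\delta_1$, for which some feature has $\theta_i(\mathbf 1)\ge\frac{\delta_1}{2\pi}(\ell-C_0)$.*
2. *There are datasets with $m$ features, scale ratio $R$ and $\delta\le\pi^2/(\ell-C_0)$, for which the free problem has no solution.*

*Proof.* Let $n=\lfloor e^\ell/10\rfloor$, so that $\ell-3\le\log n\le\ell$. Take the map $J$ of Lemma 3, the anchors $e_j$ with variances $2^n\Delta_{jj}$, and the vector $v$ with variance $1$.

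If $R\ge2^n$, this configuration has fewer than $m$ features and scale ratio at most $R$. If $R<2^n$, then $m\ge e^{10n-1}2^{-n}>4^{n+1}$. In that case we split all anchors, which gives fewer than $m$ features, all of variance $1$.

We then regularize with a small $\xi$. To reach $m$ features, we append features of standard deviation $R$ that are uncorrelated with all the others in both datasets. The scale ratio is now exactly $R$. Appending does not change $\delta$, and the problem separates by (4), so we may ignore the appended features.

For part 1, choose $\varepsilon$ with $\varepsilon+2C\varepsilon^2=\delta_1$, where $C$ is the constant of Lemma 3. Then $\delta\le\delta_1$. The matrix $2^{-n}P(\mathbf 1)=\Delta+2^{-n}vv^T$ lies between $\Delta$ and $2\Delta$. The feature $v$ is therefore turned through the angle
$$\frac\varepsilon{2\pi}\log n+\mathcal O(\varepsilon)=\frac{\delta_1}{2\pi}\bigl(\ell+\mathcal O(1)\bigr),$$
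where we used $\delta_1\ell\le2\pi^2$. By (12), this remains true after regularization with small $\xi$.

For part 2, choose $\varepsilon=\pi^2/(\log n-C_1)$, so that $\varphi=\pi/2+C_1\varepsilon/(2\pi)$. Fix the constant $C_1$ large enough. For all large $n$, Lemmas 3 and 4 then give
$$\gamma:=\langle v,Q_*Jv\rangle\le-\varepsilon,\qquad\delta\le\varepsilon+2C\varepsilon^2=\frac{\pi^2}{\log n-\mathcal O(1)}.\tag{13}$$
By Lemma 4, every minimizer $r$ of the unregularized problem has $P(r)\succ0$. Its coordinate of $c$ belonging to $v$ satisfies $c_v(r)\le\gamma+C2^{-n/2}<0$.

Suppose that the regularized problems had minimizers $r^\xi>0$ along a sequence $\xi\to0$. By (11), a subsequence converges to a minimizer $r$ of the unregularized problem. By (12), $c_v^\xi(r^\xi)<0$ for small $\xi$ in this subsequence. Then (6) forces $r_v^\xi=0$, a contradiction. ∎

## 5 Practical Considerations

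### 5.1 Computational Complexity

Forming the correlation matrices and the output costs $\mathcal O(pm^2)$ operations. Each step of Algorithm 1 requires one SVD of order $m$. Under the hypothesis of Theorem 2, the standard deviations reach relative accuracy $\eta$ after $\mathcal O(1+\log\log(3m)+\log(1/\eta))$ steps.

That hypothesis holds for arbitrary scales if $\delta\le\pi^2/(\log m+16)$, and for standardized data if $\delta\le\pi^2/(\log\log(em)+16)$. Changing the additive constant makes the problem intractable.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Given rational positive definite correlation matrices $A,B$ and positive integer variances, it is NP-hard to compute $\mathrm{OPT}$ within additive error $1$. This remains true under either of the following restrictions:*

1. *$\delta\le\pi^2/(\log m-C_0)$;*
2. *all variances equal $1$, and $\delta\le\pi^2/(\log\log m-C_0)$.*

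*Proof.* We reduce from computing the independence number $\alpha$ of a graph, which is NP-hard [13]. Let the graph have $k$ vertices and adjacency matrix $\mathsf A$. We may assume that $k$ is large. Take $n=k$ in case 1 and $n=\lceil\log_2k\rceil$ in case 2. Choose $\varepsilon$, $J$, $v$ and $\gamma$ as in (13), and note that $\varepsilon\ge1/\log k$.

*The configuration.* Set
$$\eta=\frac\varepsilon{4k},\qquad\zeta=\frac{\eta^2}8,\qquad\beta=\frac{-\gamma}{1-\zeta-\gamma},\qquad M=k^{30}.$$
Then $\varepsilon/2\le\beta<1$ and $(1-\beta)\gamma=-\beta(1-\zeta)$. Also $\beta^2\zeta^2\ge k^{-5}$ for large $k$.

Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$. Put $J'=(I+\eta\mathsf A)^{1/2}$ and $g_j=J'f_j$. The $g_j$ are unit vectors. For $i\neq j$, the inner product $\langle g_i,g_j\rangle$ is $\eta$ if $i$ and $j$ are adjacent, and $0$ otherwise.

In $\mathbb R^{2n}\oplus\mathbb R^k$, take the map $J\oplus J'$ and the anchors with variances $M\Delta_{jj}$. For each vertex, add a vector $x_j$ of variance $1$, with image $y_j$:
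$$x_j=\sqrt{1-\beta}\,v+\sqrt\beta\,f_j,\qquad y_j=\sqrt{1-\beta}\,Jv+\sqrt\beta\,g_j.$$
Both are unit vectors. Since $\|\log(I+\eta\mathsf A)\|_2\le\varepsilon/2$, the error bound in (13) still holds.

*Upper bound on $\mathrm{OPT}$.* On a maximum independent set, the $g_j$ are orthonormal, so an orthogonal $U$ sends each of them to the corresponding $f_j$. For $Q=Q_*\oplus U$, these vertices have
$$\langle x_j,Qy_j\rangle=(1-\beta)\gamma+\beta=\beta\zeta.$$
By (5), $\mathrm{OPT}\le M\,\mathrm{OPT}_0+k-\beta^2\zeta^2\alpha$.

*Lower bound on $\mathrm{OPT}$.* Let $Q$ be an optimal orthogonal matrix. By Lemma 4, its upper left block is within $\rho=Ck^{-29/2}$ of the orthogonal matrix $Q_*$. Its off-diagonal blocks therefore have spectral norm at most $\sqrt{2\rho}$, and
$$\langle x_j,Qy_j\rangle=\beta\bigl(\zeta-\tfrac12\|f_j-Qg_j\|^2\bigr)+\mathcal O(k^{-7}).$$
The main term is at most $\beta\zeta$, and it is positive only if $\|f_j-Qg_j\|<\eta/2$. Two distinct vertices with this property have $|\langle g_i,g_j\rangle|<\eta$, so they are not adjacent. Hence there are at most $\alpha$ such vertices. The anchors contribute at least $M\,\mathrm{OPT}_0$ to (5). Combining this with the upper bound gives
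$$\mathrm{OPT}=M\,\mathrm{OPT}_0+k-\beta^2\zeta^2\alpha+\mathcal O(k^{-6}).$$

Now multiply all variances by $k^6$. The coefficient of $\alpha$ has absolute value at least $k$, while the error term is $\mathcal O(1)$. An estimate of $\mathrm{OPT}$ within a bounded additive error therefore determines $\alpha$.

*Size of the instance.* In case 1, we have $m=3k$, so $\log m=\log n+\mathcal O(1)$. In case 2, we split every vector into copies of variance $1$. Then $k\le m\le k^{38}$, so $\log\log m=\log n+\mathcal O(1)$. In both cases, (13) gives the required bound on $\delta$.

*Precision.* Regularize with $\xi=2^{-k^2}$, and round the off-diagonal entries of $A_\xi$ and $B_\xi$ symmetrically to rationals within $\xi^2/m$. Each rounded matrix lies between $1-\xi$ and $1+\xi$ times the unrounded one, so $\delta$ increases by $\mathcal O(\xi)$. By (11), $\mathrm{OPT}$ changes by $o(1)$.

All the real numbers involved can be computed to polynomially many bits in polynomial time. The matrix $J$ comes from a matrix exponential, and $v$ from a quadratic whose values at the endpoints have opposite signs and size of order $\varepsilon$. The quantities $Q_*$, $\gamma$ and $\mathrm{OPT}_0$ come from the contraction in Lemma 4. Its steps require only square roots and inverses of matrices with condition number $2^{\mathcal O(n)}$. ∎

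### 5.2 Limitations

The threshold is determined up to an additive constant in $\ell$, which we have not optimized. The examples in Theorems 3 and 4 are very large, and some are nearly singular. At ordinary sizes, the positive results are the relevant ones. If $mR\le10^{17}$, or if $m\le42$ with arbitrary scales, then $\ell\le2\pi^2-16$. In that range, every feature turns through at most $2\delta$, and $\delta\le\frac12$ suffices for Theorem 2.

Theorem 4 concerns accurate computation of the optimal value. It leaves open the complexity of deciding whether the infimum is attained, and it does not exclude good approximations. In fact, unit vectors satisfy $\|y-x\|\le2\|ry-x\|$ for all $r\ge0$. The distance from $\hat S$ to $S$ is therefore always at most twice the optimal distance in the free problem.

## 6 Conclusion

The standard deviations in Procrustes-based correlation matching can be left free when the relative correlation error is below $\pi^2/(\ell+16)$, and only the additive constant in this condition can be improved. The obstruction is a feature with a small share of the variance, which the correction of the other features turns through a right angle. Once this can happen, the optimum may erase features, and the choice of which ones to keep can encode an NP-hard problem. It would be interesting to determine the exact threshold for small $m$, and the best polynomial-time approximation factor above it.
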